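# Fitting and Selecting at the Optimal Rate: A Row-Action Method for Inconsistent Systems in Any Convex Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of minimizing a strongly convex function over the solutions of a constrained least-squares problem. The linear system may be inconsistent and rank deficient, and it is accessed one random row at a time. We give a two-phase Bregman–Kaczmarz method that stores a fixed number of vectors in variable space and reads fewer than $4K$ rows. Its output has three properties. It is the exact selected solution for its own right-hand side. Its expected objective gap is $O(1/K)$, with a leading constant independent of the selection function. With any prescribed probability, its selection value does not exceed the optimal one. No error bound, dual solution, or constraint qualification is assumed. When the sampling uses leverage scores, the leading term has the order that is already necessary for unconstrained least squares without selection. We deduce convergence to the selected solution in every geometry. For the sparse, nonnegative, and entropy geometries we obtain a global $O(1/K)$ mean-square rate, including at boundary solutions.

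## 1. Introduction

Structured recovery from noisy linear data often leads to the two-level problem

$$
\min_x f(x)\quad\text{subject to}\quad x\in\operatorname*{argmin}_{x'\in C}\Phi(x'),\qquad \Phi(x)=\tfrac12\|Ax-y\|_2^2. \tag{1.1}
$$

Here $A\in\mathbb R^{m\times n}$, the function $f$ is strongly convex, and $C=\operatorname{dom}f$. The lower level fits the data under a constraint such as nonnegativity. The upper level chooses among the best fits, for example by sparsity or entropy. We write $\hat x$ for the solution and $\Phi^\star=\Phi(\hat x)$. Our interest is the regime in which $m$ is too large to read a column or to store a vector of length $m$.

Leplat, Dong, and Yin [14] organize row-action methods into two branches. The soft branch treats the lower level. On inconsistent data it has an $O(K^{-1/2})$ objective bound and no selection guarantee. The hard branch treats the upper level. Its analysis requires a solution of $Ax=y$ in $C$ and a residual-to-Bregman error bound. For the nonnegative and simplex geometries, that bound is obtained locally and under injectivity conditions that leave only one feasible point.

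This division raises a basic question. Can one method reach both targets on arbitrary data, using only rows and $O(n)$ memory? If so, how many additional rows does selection cost?

We show that, to leading order, selection costs only a constant factor. Let $\nu$ be the largest ratio between the leverage score of a row and its sampling probability. With a suitable tolerance, our method reads fewer than $4K$ rows and returns a point $z$ with the following properties.

- **(P1) Structure.** $z=\nabla f^*(u)$ for some $u\in\mathcal R(A^\top)$. Hence $z$ minimizes $f$ exactly on $\{x:Ax=Az\}$.
- **(P2) Fit.** $\mathbb E\Phi(z)-\Phi^\star\le c\,(\nu\Phi^\star+o(1))/K$, where $c$ is an absolute constant.
- **(P3) Selection.** $f(z)\le f(\hat x)$ with probability at least $0.9$.

The $o(1)$ term is explicit, and (P3) has no error term.

**Contribution and outline.** The paper contains four results.

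1. We prove a nonasymptotic form of (P1)–(P3) for every closed strongly convex $f$ (Theorem 5.3).
2. We deduce almost sure convergence to $\hat x$ whenever (1.1) has a solution, using a schedule with no unknown parameters (Corollary 5.5).
3. We obtain a global $O(1/K)$ bound on $\mathbb E\|z-\hat x\|_2^2$ for all separable geometries and for entropy on the simplex (Corollary 5.7).
4. We compare these bounds with lower bounds for the fit and for the distance to $\hat x$ (Section 5.6).

Section 2 discusses earlier work, and Section 3 fixes the setting. Section 4 describes the method, which is analyzed in Section 5. Section 6 concludes. Two deterministic proofs are deferred to Appendix A.

## 2. Related work and positioning

### 2.1. Kaczmarz methods for inconsistent systems

Randomized Kaczmarz converges linearly on consistent systems [21] and reaches a noise-dependent neighborhood otherwise [16]. Its sparse Bregman version is analyzed in [18]. Extended methods [8, 19, 25] remove the neighborhood by a correction in observation space. They use columns of $A$ and a vector of length $m$. Their correction projects the data onto $\mathcal R(A)$, and this projection need not lie in $AC$.

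Adaptive stepsizes recover the selected solution of an underlying consistent system observed with fresh noise, under an error bound [23, 24]. Zhang, Chen, Wang, and Zhang [26] study a two-level model that contains (1.1). In the inconsistent case they prove convergence to the lower-level solution set. Their convergence result for the selected point concerns the consistent case.

### 2.2. Averaging and constrained least squares

Averaging removes the noise floor in unconstrained least squares [2, 17]. Epperly, Goldshlager, and Webber [9] prove an $O(1/K)$ rate for tail-averaged Kaczmarz. In Euclidean geometry the selectors form a linear space, so averaging also preserves selection. This fails for nonlinear mirror maps (Example 4.1).

Flammarion and Bach [10] analyze constant-step dual averaging for constrained least squares in Bregman geometry. They prove an $O(1/K)$ bound on the squared prediction error and an $O(K^{-1/2})$ bound on the constrained objective. They do not address selection. Our first phase follows their idea of measuring the dual iterate in the inverse-Hessian norm.

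### 2.3. Bilevel selection and half-space methods

Haugazeau's method [13] and the minimal norm gradient method of Beck and Sabach [3] minimize a strongly convex function over two half-spaces that contain the solution set. This gives (P3), but every cut must be valid. Morozov's discrepancy principle [15] is the classical way to obtain (P3) from perturbed data. It requires solving a problem with all the data.

For stochastic simple bilevel problems with general smooth convex objectives on a compact set, Cao et al. [5] use $\widetilde O(\max\{\epsilon_f^{-2},\epsilon_\Phi^{-2}\})$ samples, where $\epsilon_f$ and $\epsilon_\Phi$ are the two accuracies. Properties (P1) and (P2) are also related to making a dual gradient small. Recursive regularization does this with logarithmic losses for objectives that are bounded below [1, 11]. The dual of $\min\{f(x):Ax=y\}$ is unbounded on inconsistent data.

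### 2.4. Positioning of the present work

For problem (1.1), our row count is $O(1/\epsilon_\Phi)$ with $\epsilon_f=0$. We know of no earlier method with this guarantee that uses only rows and $O(n)$ memory.

The main new ingredient is the second phase. It is a half-space method in which individual cuts may exclude the solution. Past cuts can only be scaled down, so their weights are monotone in time. A maximal inequality then shows that the aggregate cut is valid with high probability, although the weights depend on the samples.

## 3. Preliminaries

### 3.1. Rows and sampling

Fix a norm $\|\cdot\|$ on $\mathbb R^n$, with dual norm $\|\cdot\|_*$. A *row* is an independent copy of a random pair $(a,b)\in\mathbb R^n\times\mathbb R$ satisfying $\|a\|_*\le1$ and $\mathbb Eb^2<\infty$. Set

$$
\varphi(x)=\tfrac12\mathbb E(\langle a,x\rangle-b)^2,\qquad H=\mathbb E[aa^\top]\ne0,\qquad \|x\|_H^2=\langle x,Hx\rangle .
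$$

For $w\in\mathcal R(H)$, write $|w|^2=\langle w,H^\dagger w\rangle$. Then $\langle w,x\rangle\le|w|\,\|x\|_H$ and $|Hx|=\|x\|_H$. Almost surely $a\in\mathcal R(H)$. We assume that

$$
\nu:=\operatorname{ess\,sup}|a|^2<\infty .
$$

Note that $\nu\ge\mathbb E|a|^2=\operatorname{rank}H\ge1$.

To recover (1.1), let $A_i^\top$ be the rows of $A$, with zero rows removed. Draw $i$ with probability $p_i>0$ and put

$$
L=\max_i\frac{\|A_i\|_*^2}{p_i},\qquad (a,b)=\frac{(A_i,y_i)}{\sqrt{Lp_i}} .
$$

If $\ell_i=A_i^\top(A^\top A)^\dagger A_i$ are the leverage scores, then

$$
\varphi=\Phi/L,\qquad \mathcal R(H)=\mathcal R(A^\top),\qquad \nu=\max_i\ell_i/p_i. \tag{3.1}
$$

Euclidean norm-proportional sampling gives $L=\|A\|_F^2$ and $\nu\le\|A\|_F^2/\sigma_{\min}^+(A)^2$. An equal mixture of norm-proportional and leverage sampling at most doubles $L$ and gives $\nu\le2\operatorname{rank}A$.

### 3.2. Geometry and optimality

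Let $f$ be proper, closed, and strongly convex. Scaling $f$ and adding a constant do not change (1.1). We may therefore assume that $f$ is $1$-strongly convex for $\|\cdot\|$ and that $\min f=0$. Then $f^*(0)=0$, the map $\nabla f^*$ is Lipschitz, and for $x=\nabla f^*(u)$,

$$
f^*(u+w)\le f^*(u)+\langle w,x\rangle+\tfrac12\|w\|_*^2, \tag{3.2}
$$

$$
f(x')\ge f(x)+\langle u,x'-x\rangle+\tfrac12\|x'-x\|^2. \tag{3.3}
$$

Our only further assumption is that $\varphi$ attains its minimum on $C=\operatorname{dom}f$. The minimizers form the intersection of $C$ with a translate of $\ker H$. Hence $f$ has a unique minimizer $\hat x$ among them. Define

$$
D=f(\hat x),\qquad \sigma^2=2\varphi(\hat x),\qquad g^\star=\nabla\varphi(\hat x),\qquad \Lambda(x)=\langle g^\star,x-\hat x\rangle .
$$

We have $g^\star\in\mathcal R(H)$, and the Cauchy–Schwarz inequality gives $|g^\star|\le\sigma$. Optimality gives $\Lambda\ge0$ on $C$. The objective gap is

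$$
\Delta(x):=\varphi(x)-\varphi(\hat x)=\Lambda(x)+\tfrac12\|x-\hat x\|_H^2. \tag{3.4}
$$

### 3.3. Selectors and the regularization defect

The set of *selectors* is $\mathcal S=\{\nabla f^*(u):u\in\mathcal R(H)\}$. By (3.3), each $z\in\mathcal S$ minimizes $f$ on $\{x:Hx=Hz\}$. The point $\hat x$ need not belong to $\mathcal S$. For example, it does not when $f$ is the entropy and $\hat x$ has a zero entry.

As is usual in regularization theory, we measure the difficulty of an instance by a defect function and a modulus of continuity:

$$
\delta(s)=\sup_{x\in C}\Big\{D-f(x)-\frac s8\|x-\hat x\|_H^2\Big\},\qquad s>0, \tag{3.5}
$$

$$
\omega(t)=\sup\{\|z-\hat x\|:\ z\in\mathcal S,\ f(z)\le f(\hat x),\ \Delta(z)\le t\},\qquad t>0. \tag{3.6}
$$

**Lemma 3.1.**

1. The function $\delta$ is nonincreasing, $0\le\delta\le D$, and $s\delta(s)\le s'\delta(s')$ for $s\le s'$.
2. We have $\delta(s)\to0$ as $s\to\infty$ and $\omega(t)\to0$ as $t\to0$. The point $\hat x$ lies in the closure of $\mathcal S$.
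3. If there is a multiplier $\hat u\in\partial f(\hat x)\cap\mathcal R(H)$, then $\delta(s)\le2|\hat u|^2/s$.

The proof is in Appendix A. All our bounds are expressed through

$$
\Gamma_K=\nu\sigma^2+\delta(K)+\frac{\nu D}{K}. \tag{3.7}
$$

This quantity decreases to $\nu\sigma^2$. For $K\ge\nu$ it is at most $\nu\sigma^2+2D$.

## 4. A two-phase row-action method

### 4.1. Why fitting is not enough

The first example shows that a good fit does not imply correct selection.

**Example 4.1.** Let both rows of $A$ equal $(1,-1)$, let $y=(1,-1)^\top$, and let $f=\frac12\|\cdot\|_2^2+\iota_{\mathbb R_+^2}$. The best fits satisfy $x_1=x_2\ge0$, so $\hat x=0$.

Start the hard branch at zero with unit stepsize. Its dual iterates are $\tau_k(1,-1)$, where $\tau_{k+1}=(\tau_k\pm1)/2$ with random signs. The stationary law is uniform on $[-1,1]$. The primal iterates $(\tau_k^+,\tau_k^-)$ do not converge, and their averages converge to $(1/4,1/4)$.

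For the projected soft branch started at zero, the sum of the two coordinates never decreases and is positive after the first step. No fixed sequence of positive stepsizes makes it converge to $\hat x$.

The second example shows that (P1) and (P2) together are still insufficient.

**Example 4.2.** Let $B\subset\mathbb R^2$ be the closed unit disc centered at $(1,0)$. Set $C=\operatorname{conv}(\{0\}\cup(B\times\{1\}))$, $Ax=(x_1,x_2)$, $y=0$, and $f=\frac12\|\cdot\|_2^2+\iota_C$. Then $\hat x=0$.

The minimum-norm point of $C$ above any interior point of $B$ is a selector. Above a boundary point $p\ne0$ of $B$, the only point of $C$ is $(p,1)$. By compactness, there are selectors $z_j\to(0,0,1)$. They satisfy $\Delta(z_j)\to0$ and stay away from $\hat x$.

By Lemma 3.1, adding (P3) excludes this behavior.

### 4.2. Phase I: fitting

The first phase runs the hard branch of [14] directly on the inconsistent data. It returns an approximate fit $\tilde x$ and an estimate $\tilde g$ of $g^\star$.

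**Algorithm 4.1 (Phase I).** *Input:* an integer $K\ge2$. Set $u_0=0$.

1. For $k=0,\dots,2K-1$, draw a row $(a_k,b_k)$ and compute
$$
x_k=\nabla f^*(u_k),\qquad \rho_k=\langle a_k,x_k\rangle-b_k,\qquad u_{k+1}=u_k-\rho_ka_k .
$$
2. Return $\tilde x=\frac1K\sum_{k=K}^{2K-1}x_k$ and $\tilde g=-u_{2K}/(2K)$.

### 4.3. Phase II: selection

The second phase replaces each observation $b$ by $\langle a,\tilde x\rangle$. The new equations have the solution $\tilde x\in C$. This provides a range correction that respects the constraint and uses no columns. We enforce the new equations only up to a tolerance $\varepsilon>0$.

A pair $(v,c)\in\mathbb R^n\times\mathbb R$ represents the half-space $\{x:\langle v,x-\tilde x\rangle+c\ge0\}$. We call the pair *valid* if this half-space contains $\hat x$. Nonnegative combinations of valid pairs are valid. Define

$$
\Psi(v,c)=f^*(v)-\langle v,\tilde x\rangle+c .
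$$

The method combines the fixed pair $(-\tilde g,\varepsilon)$ with a pair $(v_k,c_k)$ that aggregates the rows.

**Algorithm 4.2 (Phase II).** *Input:* $K$, $\varepsilon$, $\tilde x$, $\tilde g$. Set $(v_0,c_0)=(0,0)$. Draw $\kappa$ uniformly from $\{K,\dots,2K-1\}$, independently of all rows. For $k=0,1,\dots$:

1. Compute
$$
(\theta_k,t_k)\in\operatorname*{argmin}_{0\le\theta\le1,\ t\ge0}\Psi(\theta v_k-t\tilde g,\ \theta c_k+t\varepsilon). \tag{4.1}
$$
2. Set $z_k=\nabla f^*(\theta_kv_k-t_k\tilde g)$. If $k=\kappa$, return $z=z_k$.
3. Draw a new row vector $a_k'$ and set $r_k=\langle a_k',z_k-\tilde x\rangle$.
4. Set $v_{k+1}=\theta_kv_k-r_ka_k'$ and $c_{k+1}=\theta_kc_k+\frac14r_k^2+\varepsilon$.

Fenchel's inequality gives

$$
\Psi(v,c)\ge c-f(\tilde x). \tag{4.2}
$$

Since $c_k\ge0$ and $\varepsilon>0$, the minimum in (4.1) is attained. We break ties by taking the minimizer of least Euclidean norm.

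Problem (4.1) is smooth and convex in two scalar variables, and it involves no rows. We assume that it is solved exactly, as is customary for Bregman projections [4]. The two phases together read fewer than $4K$ rows and store $O(n)$ numbers.

## 5. Convergence analysis

We analyze the two phases separately and combine them in Theorem 5.3. We then derive bounds on the distance to $\hat x$ and compare with lower bounds. Numerical constants have not been optimized.

### 5.1. The fitting phase

**Proposition 5.1.** The output of Algorithm 4.1 satisfies $\tilde x\in C$, $\tilde g\in\mathcal R(H)$, and

$$
\mathbb E\Lambda(\tilde x)\le\frac{12\Gamma_K}{K},\qquad
\mathbb E|\tilde g-g^\star|^2\le\frac{12\Gamma_K}{K},
$$

$$
\mathbb E\|\tilde x-\hat x\|_H^2\le\frac{280\Gamma_K}{K},\qquad
\mathbb Ef(\tilde x)-D\le34\Gamma_K .
$$

*Proof.* The two inclusions are immediate. By induction, $u_k$, $x_k$, and $\rho_k$ are square integrable. Write $d_k=x_k-\hat x$ and $\Gamma=\Gamma_K$.

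*Step 1: the residuals.* Let $V_k=f^*(u_k)-\langle u_k,\hat x\rangle+D$ and $\hat\rho_k=\langle a_k,\hat x\rangle-b_k$. Then $V_k\ge0$ and $V_0=D$. By (3.2),

$$
V_{k+1}\le V_k-\rho_k(\rho_k-\hat\rho_k)+\tfrac12\rho_k^2\le V_k-\tfrac14\rho_k^2+\hat\rho_k^2 .
$$

Since $\mathbb E\hat\rho_k^2=\sigma^2$, summation gives $\sum_{k<2K}\mathbb E\rho_k^2\le4D+8K\sigma^2$.

The process $M_J=\sum_{k<J}(\nabla\varphi(x_k)-\rho_ka_k)$ is a martingale. Its increments are orthogonal and $|a_k|^2\le\nu$. Thus, for $0\le I\le J\le2K$,

$$
\mathbb E|M_J-M_I|^2\le4\nu D+8K\nu\sigma^2\le8K\Gamma . \tag{5.1}
$$

Using $|g^\star|\le\sigma$ and $\nu\ge1$, we also have

$$
\sum_{k<2K}\mathbb E|\rho_ka_k-g^\star|^2\le8\nu D+20K\nu\sigma^2\le20K\Gamma . \tag{5.2}
$$

*Step 2: the centered dual iterate.* Put $w_k=u_k+kg^\star\in\mathcal R(H)$. Then $w_{k+1}=w_k-(\rho_ka_k-g^\star)$. The conditional mean of $\rho_ka_k-g^\star$ given the past is $Hd_k$. Hence

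$$
w_J=M_J-H\sum_{k<J}d_k \tag{5.3}
$$

and

$$
\mathbb E|w_{k+1}|^2=\mathbb E|w_k|^2-2\mathbb E\langle w_k,d_k\rangle+\mathbb E|\rho_ka_k-g^\star|^2 .
$$

By (3.3), $\langle u_k,d_k\rangle\ge f(x_k)-D$. Therefore

$$
\mathbb E|w_{k+1}|^2+2\mathbb E\big[f(x_k)-D+k\Lambda(x_k)\big]\le\mathbb E|w_k|^2+\mathbb E|\rho_ka_k-g^\star|^2 . \tag{5.4}
$$

Let $J\in\{K,2K\}$ and $\bar x=\frac1J\sum_{k<J}x_k$. Convexity, (3.5), and (5.3) give

$$
\sum_{k<J}(D-f(x_k))\le J(D-f(\bar x))\le J\delta(K)+\frac{K}{8J}|M_J-w_J|^2\le2K\delta(K)+\tfrac14\big(|M_J|^2+|w_J|^2\big).
$$

Sum (5.4) over $k<J$ and insert this estimate. With (5.1) and (5.2), we obtain

$$
\tfrac12\mathbb E|w_J|^2+2\sum_{k<J}k\,\mathbb E\Lambda(x_k)\le10\nu D+24K\nu\sigma^2+4K\delta(K)\le24K\Gamma . \tag{5.5}
$$

*Step 3: the four bounds.* All terms on the left of (5.5) are nonnegative. Thus $\mathbb E|w_J|^2\le48K\Gamma$, and the case $J=2K$ gives $2K^2\mathbb E\Lambda(\tilde x)\le24K\Gamma$. This is the first bound. The second follows from $\tilde g-g^\star=-w_{2K}/(2K)$.

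By (5.3),

$$
KH(\tilde x-\hat x)=(M_{2K}-M_K)-w_{2K}+w_K .
$$

Minkowski's inequality and $(\sqrt8+2\sqrt{48})^2<280$ give the third bound.

Finally, sum (5.4) over $K\le k<2K$ and use convexity of $f$. This yields $2K(\mathbb Ef(\tilde x)-D)\le48K\Gamma+20K\Gamma$. ∎

### 5.2. The selection phase

The next result holds for any input, so Phase II can also follow a different fitting method. For the analysis, we let the recursion continue past $\kappa$.

**Proposition 5.2.** Fix $\tilde x\in C$, $\tilde g\in\mathcal R(H)$, $\varepsilon>0$, and $K\ge2$. Put $e=\|\tilde x-\hat x\|_H$. The iterates of Algorithm 4.2 have the following properties.

1. For every $k$, we have $z_k\in\mathcal S$ and $\langle\tilde g,z_k-\tilde x\rangle\le\varepsilon$.
2. We have
$$
\frac1K\sum_{k=K}^{2K-1}\mathbb E\|z_k-\tilde x\|_H^2\le6\varepsilon+\frac{e^2}2+\frac{4(f(\tilde x)-D)+16\delta(K)}{K}.
$$
3. If $\langle\tilde g,\hat x-\tilde x\rangle\le\varepsilon$, then for every $k$,
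$$
\mathbb P\Big(f(z_k)+\tfrac12\|z_k-\hat x\|^2\le f(\hat x)\Big)\ge1-\frac{e^2}{\varepsilon}.
$$

*Proof.* Write

$$
(\bar v_k,\bar c_k)=\theta_k(v_k,c_k)+t_k(-\tilde g,\varepsilon),\qquad \psi_k=\Psi(\bar v_k,\bar c_k).
$$

*Part 1.* We have $\bar v_k\in\mathcal R(H)$, so $z_k\in\mathcal S$. Increasing $t$ is always feasible in (4.1). The partial derivative $\varepsilon-\langle\tilde g,z_k-\tilde x\rangle$ is therefore nonnegative.

Replacing $(\theta_k,t_k)$ by $\lambda(\theta_k,t_k)$ with $\lambda\in[0,1]$ is also feasible. The derivative at $\lambda=1$ is therefore nonpositive:

$$
\langle\bar v_k,z_k-\tilde x\rangle+\bar c_k\le0 . \tag{5.6}
$$

Since $f^*(\bar v_k)=\langle\bar v_k,z_k\rangle-f(z_k)$, inequalities (4.2) and (5.6) give

$$
-f(\tilde x)\le\psi_k\le-f(z_k). \tag{5.7}
$$

*Part 2.* At iteration $k+1$, the choice $(\theta,t)=(1,t_k)$ produces the pair $(\bar v_k-r_ka_k',\ \bar c_k+r_k^2/4+\varepsilon)$. By (3.2),

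$$
\psi_{k+1}\le\psi_k-r_k^2+\tfrac12r_k^2+\tfrac14r_k^2+\varepsilon=\psi_k-\tfrac14r_k^2+\varepsilon . \tag{5.8}
$$

The row $a_k'$ is independent of $z_k$, so $\mathbb Er_k^2=\mathbb E\|z_k-\tilde x\|_H^2$.

Let $1\le k\le K-1$ and $s=(k+1)/2\le K/2$. By (5.7), (3.5), and Lemma 3.1(1),

$$
\psi_k+D\le\delta(s)+\frac s8\|z_k-\hat x\|_H^2\le\frac{K\delta(K)}s+\frac s4\|z_k-\tilde x\|_H^2+\frac{Ke^2}8 .
$$

Set $X_k=\mathbb E\psi_k+D-Ke^2/8$. The last inequality gives $\frac14\mathbb Er_k^2\ge X_k/s-K\delta(K)/s^2$. Substitution in (5.8) yields

$$
X_{k+1}\le\frac{k-1}{k+1}X_k+\frac{4K\delta(K)}{(k+1)^2}+\varepsilon .
$$

After multiplication by $k(k+1)$,

$$
k(k+1)X_{k+1}\le(k-1)kX_k+4K\delta(K)+k(k+1)\varepsilon .
$$

Summing over $1\le k\le K-1$ gives

$$
X_K\le4\delta(K)+\frac{(K+1)\varepsilon}3\le4\delta(K)+\frac{K\varepsilon}2 .
$$

Now sum (5.8) over $K\le k<2K$ and use $\psi_{2K}\ge-f(\tilde x)$. We obtain

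$$
\frac14\sum_{k=K}^{2K-1}\mathbb Er_k^2\le\mathbb E\psi_K+f(\tilde x)+K\varepsilon\le f(\tilde x)-D+\frac{Ke^2}8+4\delta(K)+\frac{3K\varepsilon}2 .
$$

This proves part 2.

*Part 3.* The pair $(-\tilde g,\varepsilon)$ is valid by assumption. Suppose that $(v_k,c_k)$ is valid too. Then $\langle\bar v_k,\hat x-\tilde x\rangle+\bar c_k\ge0$. Subtracting (5.6) gives $\langle\bar v_k,\hat x-z_k\rangle\ge0$, and (3.3) gives

$$
f(z_k)+\tfrac12\|z_k-\hat x\|^2\le f(\hat x).
$$

It remains to bound the probability that $(v_k,c_k)$ is invalid. The case $k=0$ is trivial. For $k\ge1$, unrolling the recursion gives

$$
(v_k,c_k)=\sum_{j=0}^{k-1}\pi_j\big(-r_ja_j',\ \tfrac14r_j^2+\varepsilon\big),\qquad \pi_j=\prod_{l=j+1}^{k-1}\theta_l .
$$

Since $\theta_l\in[0,1]$, we have $0\le\pi_0\le\dots\le\pi_{k-1}=1$. Put $\pi_{-1}=0$ and $Y_j=\langle a_j',\hat x-\tilde x\rangle^2$. Use the inequality $r^2/4-r\xi\ge-\xi^2$ and sum by parts:

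$$
\langle v_k,\hat x-\tilde x\rangle+c_k\ge\sum_{j=0}^{k-1}\pi_j(\varepsilon-Y_j)=\sum_{l=0}^{k-1}(\pi_l-\pi_{l-1})\sum_{j=l}^{k-1}(\varepsilon-Y_j).
$$

The pair is therefore valid on the event

$$
\max_{1\le q\le k}\ \frac{Y_{k-1}+\dots+Y_{k-q}}{q}\le\varepsilon . \tag{5.9}
$$

This event does not involve the weights. The $Y_j$ are independent, identically distributed, and nonnegative, with mean $e^2$. The averages in (5.9) thus form a nonnegative reverse martingale in $q$. By Doob's maximal inequality [7], (5.9) fails with probability at most $e^2/\varepsilon$. ∎

### 5.3. The main theorem

**Theorem 5.3 (Simultaneous fitting and selection).** Under the assumptions of Section 3, let $K\ge2$ and $\varepsilon>0$. Algorithm 4.1 followed by Algorithm 4.2 reads fewer than $4K$ rows and returns a point $z\in\mathcal S$ such that

$$
\mathbb E[\varphi(z)-\varphi(\hat x)]\le10\varepsilon+\frac{740\,\Gamma_K}{K} \tag{5.10}
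$$

and

$$
\mathbb P\Big(f(z)+\tfrac12\|z-\hat x\|^2\le f(\hat x)\Big)\ge1-\frac{340\,\Gamma_K}{K\varepsilon}. \tag{5.11}
$$

*Proof.* Apply Proposition 5.2 conditionally on Phase I. Part 1 gives $z\in\mathcal S$ and

$$
\begin{aligned}
\Lambda(z)&=\Lambda(\tilde x)+\langle\tilde g,z-\tilde x\rangle+\langle g^\star-\tilde g,z-\tilde x\rangle\\
&\le\Lambda(\tilde x)+\varepsilon+\tfrac12|\tilde g-g^\star|^2+\tfrac12\|z-\tilde x\|_H^2 .
\end{aligned}
$$

With $e=\|\tilde x-\hat x\|_H$, identity (3.4) then gives

$$
\Delta(z)\le\Lambda(\tilde x)+\varepsilon+\tfrac12|\tilde g-g^\star|^2+\tfrac32\|z-\tilde x\|_H^2+e^2 .
$$

By Propositions 5.2(2) and 5.1,

$$
\mathbb E\|z-\tilde x\|_H^2\le6\varepsilon+(140+136+16)\frac{\Gamma_K}K=6\varepsilon+\frac{292\,\Gamma_K}K .
$$

Hence $\mathbb E\Delta(z)\le10\varepsilon+(12+6+438+280)\Gamma_K/K$, which proves (5.10).

Next,

$$
\langle\tilde g,\hat x-\tilde x\rangle=-\Lambda(\tilde x)+\langle\tilde g-g^\star,\hat x-\tilde x\rangle\le|\tilde g-g^\star|\,e .
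$$

The expectation of the right side is at most $\sqrt{12\cdot280}\,\Gamma_K/K\le58\Gamma_K/K$. By Markov's inequality, the hypothesis of Proposition 5.2(3) fails with probability at most $58\Gamma_K/(K\varepsilon)$. Since $\kappa$ is independent of the rows, the remaining failure probability is at most $\mathbb Ee^2/\varepsilon\le280\Gamma_K/(K\varepsilon)$. Adding the two proves (5.11). ∎

The value $f(z)$ can be computed without reading rows. The confidence can therefore be raised by repetition.

**Corollary 5.4 (Row complexity).** Let $\sigma>0$, and let $K_0$ be the least $K\ge2$ with $\Gamma_K\le2\nu\sigma^2$. Let $\gamma,p\in(0,1)$ and $R=\lceil\log_2(1/p)\rceil$. Given $K_0$ and $\nu\sigma^2$ up to constant factors, one can use

$$
O\big(RK_0+R^2\nu/\gamma\big)
$$

rows and $O(n)$ memory to compute $z\in\mathcal S$ with

$$
\mathbb E\varphi(z)\le(1+\gamma)\varphi(\hat x),\qquad \mathbb P\big(f(z)\le f(\hat x)\big)\ge1-p .
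$$

*Proof.* Make $R$ independent runs with $K\ge K_0$ and $\varepsilon=1360\nu\sigma^2/K$. Keep the output with the smallest value of $f$. Each run satisfies the event in (5.11) with probability at least $1/2$, which gives the second claim.

The gap of the retained point is at most the sum of the $R$ gaps. By (5.10) and $\sigma^2=2\varphi(\hat x)$, its expectation is $O(R\nu\varphi(\hat x)/K)$. Take $K$ to be the larger of $K_0$ and a sufficiently large multiple of $R\nu/\gamma$. Enlarging $\varepsilon$ or $K$ by a constant factor changes only the constants. ∎

If a multiplier $\hat u$ exists, Lemma 3.1(3) gives $K_0\le2+(2|\hat u|^2+\nu D)/(\nu\sigma^2)$.

### 5.4. Convergence to the selected solution

**Corollary 5.5.**

1. Let $z^{(j)}$ be the output for $K=2^j$ and $\varepsilon=j^22^{-j}$. Then $z^{(j)}\to\hat x$ almost surely.
2. On the event in (5.11), $\|z-\hat x\|\le\omega(t)$ for every $t>0$ with $t\ge\Delta(z)$. If a multiplier $\hat u$ exists, then also $\|z-\hat x\|^2\le|\hat u|\sqrt{2\Delta(z)}$ on this event.
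3. Suppose that the system $Ax=A\hat x$ satisfies the residual-to-Bregman error bound of [14, §5.5] with constant $\vartheta$. Then $\mathbb E\|z-\hat x\|^2\le4L\,\mathbb E\Delta(z)/\vartheta$.

*Proof.* The sequence $\Gamma_K$ is bounded. In part 1, the expected gaps and the failure probabilities are therefore summable in $j$. Almost surely, $\Delta(z^{(j)})\to0$ and $f(z^{(j)})\le f(\hat x)$ for all large $j$. Lemma 3.1(2) gives convergence.

The first claim of part 2 is the definition of $\omega$. For the second, add the inequality in (5.11) to

$$
f(\hat x)+\langle\hat u,z-\hat x\rangle+\tfrac12\|z-\hat x\|^2\le f(z)
$$

and use (3.4).

In part 3, the error bound applies to $z$ because $z\in\mathcal S$. It gives $\frac12\|z-\hat x\|^2\le\|A(z-\hat x)\|_2^2/\vartheta\le2L\Delta(z)/\vartheta$. ∎

### 5.5. Global constants for sparse, nonnegative, and simplex geometries

For the standard geometries, no error bound has to be assumed. For a matrix $B$, let $\chi(B)$ be the maximum of $1/\sigma_{\min}(B_{:,J})$ over the nonempty sets $J$ of linearly independent columns. In the notation of [14, §5.6], $\chi(A)\le1/\widetilde\sigma_{\min}(A)$.

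The next statement is a form of the bound of Stewart and Todd on scaled pseudoinverses [20, 22]. A direct proof is given in Appendix A.

**Proposition 5.6.** If $f(x)=\sum_jf_j(x_j)$, let $B=A$. If $f$ is the negative entropy on the simplex, up to an additive constant, let $B$ be $A$ with the row $\mathbf 1^\top$ appended. In both cases,

$$
\|z-\hat x\|_2\le\chi(B)\,\|A(z-\hat x)\|_2\qquad\text{for every }z\in\mathcal S .
$$

Combining this with (3.1), (3.4), and (5.10) gives the following rate.

**Corollary 5.7.** In the setting of Proposition 5.6, take $\varepsilon=K^{-2}$. Then

$$
\mathbb E\|z-\hat x\|_2^2\le\chi(B)^2\left(\frac{2960\,\nu\Phi^\star}{K}+\frac{1480\,L\delta(K)}{K}+\frac{L(1480\,\nu D+20)}{K^2}\right).
$$

This covers the soft-thresholding, ReLU, and softmax mirror maps. The last two terms are $o(1/K)$. The leading term involves neither the threshold parameter nor the smallest nonzero entry of $\hat x$. The result holds from the fixed initialization, for every rank, and at boundary solutions.

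### 5.6. Lower bounds

**The fit.** With the mixed sampling of Section 3.1, the leading term in Corollary 5.4 is $O(\operatorname{rank}(A)/\gamma)$ at fixed confidence. For sufficiently tall matrices, relative accuracy $\gamma$ in unconstrained least squares requires $\Omega(\operatorname{rank}(A)/\gamma)$ entries of $y$ in the worst case [6], [9, Appendix B]. The order of our leading term therefore cannot be improved, even if constraints and selection are dropped.

**The distance.** The modulus $\omega$ also bounds the achievable accuracy from below, in every geometry. This follows from Le Cam's two-point argument.

**Proposition 5.8.** Suppose that $b=\langle a,\hat x\rangle+\sigma\zeta$, where $\sigma>0$ and $\zeta$ is standard Gaussian and independent of $a$. Let $z\in\mathcal S$ satisfy $f(z)\le f(\hat x)$ and $\Delta(z)\le\sigma^2/(2N)$. The problem with observations $b=\langle a,z\rangle+\sigma\zeta$ has selected solution $z$, the same $H$, $\nu$, and $\sigma$, and no larger $D$. On at least one of these two problems, any estimator based on $N$ sampled rows has error at least $\frac12\|z-\hat x\|$ with probability at least $1/4$.

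*Proof.* The best fits of the second problem are the points $x\in C$ with $Hx=Hz$. Since $z\in\mathcal S$, it is the selected one.

Here $g^\star=0$, so $\Delta(z)=\frac12\|z-\hat x\|_H^2$. The Kullback–Leibler divergence between the two laws of $N$ rows is $N\Delta(z)/\sigma^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

The open balls of radius $\frac12\|z-\hat x\|$ around $\hat x$ and $z$ are disjoint. The two success probabilities therefore sum to at most $3/2$. ∎

Thus errors of order $\omega(\sigma^2/(2N))$ are unavoidable in this local sense. For large $N$, Theorem 5.3 and Markov's inequality give error at most $\omega(c\nu\sigma^2/N)$ with probability $0.9$, where $c$ is an absolute constant. The two bounds differ by a factor $O(\nu)$ in the number of rows and a factor $2$ in the error.

## 6. Conclusion

Fitting and selection can be achieved together on inconsistent data, with row access and $O(n)$ memory. Averaged Bregman–Kaczmarz steps supply a feasible right-hand side. A half-space iteration with monotone weights then returns a selector whose value, with high probability, is at most the optimal one. The leading term of the row complexity is independent of the selection function, and it has optimal order when leverage scores are used in the sampling.

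The result has limits. We do not claim that the lower-order terms in $\Gamma_K$ are optimal. The analysis assumes exact solutions of the two-variable problem (4.1), and no numerical experiments are reported. When many passes over $A$ and $O(m)$ memory are affordable, the extended methods can converge linearly under their assumptions and are then faster at high accuracy.

## Appendix A. Proofs of the deterministic results

### A.1. Proof of Lemma 3.1

*Part 1.* Monotonicity is clear. The choice $x=\hat x$ gives $\delta\ge0$, and $f\ge0$ gives $\delta\le D$. For $s\le s'$ and $x\in C$, put $\lambda=s/s'$. Testing the definition of $\delta(s')$ at $\hat x+\lambda(x-\hat x)$ and using convexity gives

$$
\delta(s')\ge\lambda(D-f(x))-\frac{s'\lambda^2}{8}\|x-\hat x\|_H^2=\lambda\Big(D-f(x)-\frac s8\|x-\hat x\|_H^2\Big).
$$

Take the supremum over $x$.

*Part 2.* Suppose that $f(x^{(j)})\le D$ and $\|x^{(j)}-\hat x\|_H\to0$. The sequence is bounded by strong convexity. Since $f$ is closed, each cluster point $x$ satisfies $f(x)\le D$ and $Hx=H\hat x$. Thus $x$ is a best fit in $C$, and uniqueness gives $x=\hat x$. We have shown that

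$$
x^{(j)}\to\hat x\qquad\text{and}\qquad f(x^{(j)})\to D . \tag{A.1}
$$

The supremum in (3.5) is attained at some $x_s$. Since $\delta(s)\ge0$, we have $f(x_s)\le D$ and $\|x_s-\hat x\|_H^2\le8D/s$. By (A.1), $\delta(s)\le D-f(x_s)\to0$.

For $\lambda>0$, let $z_\lambda$ minimize $\varphi+\lambda f$. Then $-\nabla\varphi(z_\lambda)/\lambda\in\partial f(z_\lambda)\cap\mathcal R(H)$, so $z_\lambda\in\mathcal S$. Comparison with $\hat x$ gives $\Delta(z_\lambda)+\lambda f(z_\lambda)\le\lambda D$. Hence the set in (3.6) is nonempty for every $t>0$. By (3.4) and (A.1), $z_\lambda\to\hat x$ as $\lambda\to0$, and $\omega(t)\to0$ as $t\to0$.

*Part 3.* We have $D-f(x)\le\langle\hat u,\hat x-x\rangle\le|\hat u|\,\|x-\hat x\|_H$. Maximizing $|\hat u|\xi-s\xi^2/8$ over $\xi\ge0$ gives $2|\hat u|^2/s$. ∎

### A.2. Proof of Proposition 5.6

Since $\hat x$ lies in the closure of $\mathcal S$, it suffices to compare two selectors $z=\nabla f^*(u)$ and $z'=\nabla f^*(u')$. Put $d=z-z'$.

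In the separable case, $z_j$ is a nondecreasing function of $u_j$. Set $q=u-u'$. In the entropy case, $z_j=\exp(u_j-h(u))$, where $h(u)=\log\sum_l e^{u_l}$. Set $q=u-u'-(h(u)-h(u'))\mathbf 1$. In both cases,

$$
q\in\mathcal R(B^\top),\qquad \|Bd\|_2=\|Ad\|_2,\qquad q_jd_j>0\ \text{ whenever }d_j\ne0 .
$$

Consider the polyhedron

$$
P=\{\xi:\ B\xi=Bd,\ \operatorname{supp}\xi\subseteq\operatorname{supp}d,\ \xi_jd_j\ge0\text{ for all }j\}.
$$

A recession direction $\xi$ of $P$ satisfies $B\xi=0$, so $\langle q,\xi\rangle=0$. Every term $q_j\xi_j$ is nonnegative, and $q_j\ne0$ on $\operatorname{supp}d$. Hence $\xi=0$, and $P$ is bounded.

The point $d$ is therefore a convex combination of vertices of $P$. The columns of $B$ indexed by the support of a vertex $\xi$ are linearly independent [12]. Thus $\|\xi\|_2\le\chi(B)\|Bd\|_2$ for every vertex, and the same bound holds for $d$. ∎
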